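# Abelian Structure and the Privacy Leakage of Multiple Enrollments with Low-Noise Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günlü's inner bounds for multi-entity and multi-enrollment key agreement charge the sum of the individual privacy-leakage rates. We determine how far this sum can be reduced for two classes of identifiers with low-noise decoders. First, consider any three pairwise independent features that the encoders observe without noise and the decoders observe through erasure channels. The key-leakage-storage regions are established for every erasure probability $\epsilon$ below a positive, source-dependent threshold. At the maximum key rates, the sum can be reduced by exactly $\epsilon\log\kappa$, where $\kappa$ is the largest order of an abelian group in which uniformly distributed functions of the three features add to zero. Second, consider any number of features that are quotients of independent uniform elements of a finite perfect group. The sum is shown to be optimal for arbitrary encoder noise and sufficiently reliable separate decoder measurements. Consequently, two identifiers with the same joint entropies can have minimum leakage rates that differ by an arbitrarily large factor. A similar separation is proved for the key-rate loss of a multi-entity model with low-noise symmetric channels.

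*Index Terms:* privacy leakage, multiple enrollments, structured codes, quasirandom groups.

## I. Introduction

A secret key can be extracted from a biometric identifier or a physical unclonable function (PUF) and reconstructed later from a noisy measurement. Reconstruction uses public helper data, which must reveal almost nothing about the key. The helper data generally do reveal information about the identifier. This *privacy leakage* matters because an identifier cannot easily be replaced.

In the generated-secret (GS) model, the encoder extracts the key from its measurement. In the chosen-secret (CS) model, it binds an independent key to the measurement. For one enrollment, the trade-offs between key, leakage, and storage rates are known for visible sources [2], [3] and hidden sources [4]. We study the leakage when one identifier is enrolled several times.

### A. Related Work and Motivation

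Multiple uses of a visible source are studied in [3], and multiple noisy enrollments without a privacy constraint in [5], [6]. Günlü [1, Theorem 1] gives an inner bound for $J$ entities whose privacy constraint is

$$R_\ell\ge\sum_{j=1}^J\max\{0,\,I(U_j;X)-I(U_j;Y_j)\}.\tag{1}$$

Here $X$ is the identifier, $Y_j$ is the $j$-th decoder measurement, and $U_j$ is an auxiliary random variable. For two enrollments through identical channels, the same sum appears in an outer bound [1, Theorem 2]. Its proof uses the fact that the second encoder's measurement is no better than the first decoder's. That argument fails when the other encoders together know more than a decoder does. We ask whether (1) is then necessary, or is only the cost of independent random binning.

The question arises even when the enrolled features are pairwise independent. Let $A_1,A_2$ be independent uniform bits, let $A_3=A_1\oplus A_2$, and let decoder $j$ see $A_j^n$ with a fraction $\epsilon$ of erasures. At the maximum key rates, (1) gives $3\epsilon$. If all encoders publish syndromes of one linear code, as in Körner and Marton [8], then the third syndrome is the sum of the other two, and the leakage rate is $2\epsilon$. The effect of shared parity checks on multiple biometric systems is analyzed in [7]. Converses showing that good codes need algebraic structure are known for some channel problems [9]. We prove bounds on what any code can gain when the *source* lacks such structure.

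Our tools have the following origins. Products in a group mix quickly when its nontrivial representations have large dimension [10], [11]. Derksen, Lee, and Viola [12] apply this to product groups, for distributions that are nearly uniform on every small set of coordinates. Abelian embeddings, and the separation of functions into embedding and non-embedding parts, are due to Bhangale, Khot, and Minzer [13]. Lemma 3 below is an estimate of their type, which we prove directly for pairwise independent variables. Samorodnitsky [14] bounds norms of noisy functions by norms of conditional expectations on random coordinate sets.

These results control norms, whereas a key agreement code is constrained only through mutual informations. Our main step is a passage between the two that loses nothing in rate. It uses a form of reverse hypercontractivity [15], a tool applied to other converses in [16].

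### B. Models for Identifier Outputs

Identifier outputs are independent and identically distributed (i.i.d.), and different enrollments may read different features of each output. For example, an output may consist of the frequency rankings of several ring oscillator arrays, with each enrollment reading the relative ranking of two arrays. Such features are quotients in a symmetric group. Our sources are idealized, and they do not include the model of [1, Section IV] in which all enrollments read the same feature.

### C. Summary of Contributions

- For any three pairwise independent features, noiseless encoders, and erasure decoders with sufficiently small erasure probability, we establish the GS and CS regions. The gain over (1) is determined by the largest abelian embedding of the features.
- We show that (1) is optimal for three pairwise independent features without a nontrivial abelian embedding, and for any number of quotient features over a perfect group. The encoder noise is arbitrary, and the decoder measurements are separate and sufficiently reliable.
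- We give pairs of identifiers with equal joint entropies whose minimum leakage rates differ by an arbitrarily large factor.
- For a multi-entity model with low-noise symmetric channels, the key-rate loss of [1, Theorem 1] is nearly optimal over perfect groups when there are many entities. Over abelian groups it can be suboptimal by an arbitrarily large factor.

### D. Organization

Section II defines the model. Sections III and IV state the multi-enrollment and multi-entity results. Section V proves the main inequality, Sections VI and VII prove the theorems, and Section VIII concludes.

### E. Notation

Alphabets are finite, and symbols of probability zero are removed. Rates are in bits, $H_b$ is the binary entropy function, and $[1:J]=\{1,\dots,J\}$. The total correlation is $\mathrm{TC}(W_{[1:J]})=\sum_jH(W_j)-H(W_{[1:J]})$. Norms $\|f\|_p$ are taken under the distribution of the argument of $f$. We write $\mathcal I\sim\lambda$ for a random subset of $[1:n]$ that contains each index independently with probability $\lambda$. The symbol $\delta'$ denotes any quantity that tends to zero with $\delta$. A group is *perfect* if it equals its commutator subgroup, as the alternating group $\mathrm{Alt}(5)$ does.

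## II. Multi-Enrollment Key Agreement Model

Let $X^n$ be i.i.d. Enrollment $j\in[1:J]$ reads a feature $A_j$, which is a function of $X$. Its encoder and decoder observe $\widetilde X_j^n$ and $Y_j^n$ through the memoryless broadcast channel

$$P_{\widetilde X_jY_j|X}=P_{\widetilde X_j|A_j}P_{Y_j|A_j}.\tag{2}$$

The $J$ channels act independently, and the encoders may use independent private randomness. A GS encoder maps $\widetilde X_j^n$ to a key $S_j$ and helper data $W_j$. A CS encoder maps $(\widetilde X_j^n,S_j)$ to $W_j$, where the chosen keys are uniform, mutually independent, and independent of the source and measurements. Decoder $j$ computes $\hat S_j$ from $(Y_j^n,W_j)$.

**Definition 1.** A tuple $(R_{\mathrm s,[1:J]},R_\ell,R_{\mathrm w,[1:J]})$ of nonnegative rates is achievable if, for every $\delta>0$, there are a blocklength $n$ and codes such that, for all $j$,

$$\Pr[\hat S_j\ne S_j]\le\delta\quad\text{(reliability)}\tag{3}$$
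$$R_{\mathrm s,j}-\delta\le\tfrac1nH(S_j)\le\tfrac1n\log|\mathcal S_j|\le R_{\mathrm s,j}+\delta\quad\text{(uniformity)}\tag{4}$$
$$I(S_j;W_{[1:J]})\le\delta\quad\text{(strong secrecy)}\tag{5}$$
$$\tfrac1nI(X^n;W_{[1:J]})\le R_\ell+\delta\quad\text{(privacy)}\tag{6}$$
$$\tfrac1n\log|\mathcal W_j|\le R_{\mathrm w,j}+\delta\quad\text{(storage)}.\tag{7}$$

The regions $\mathcal C_{\rm gs}$ and $\mathcal C_{\rm cs}$ are the closures of the sets of achievable tuples.

Constraint (5) is the multi-enrollment secrecy constraint of [1]. We do not require the helper data to be independent. The multi-entity constraints of [1, Definition 1] imply (3)–(7), so our outer bounds also apply to that model.

**Definition 2.** A channel $P_{Y|A}$ with input distribution $P_A$ is *$\epsilon$-reliable* if

$$I(U;Y)\ge(1-\epsilon)I(U;A)\quad\text{for all Markov chains }U-A-Y.\tag{8}$$

An erasure channel with erasure probability $\epsilon$ satisfies (8) with equality. Section VII shows that symmetric channels with uniform input and sufficiently low noise also satisfy it.

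**Definition 3.** An *abelian embedding* of $(A_1,A_2,A_3)$ consists of a finite abelian group $K$ and functions $\sigma_j=\sigma_j(A_j)$, each uniform on $K$, such that

$$\sigma_1+\sigma_2+\sigma_3=0\quad\text{almost surely}.\tag{9}$$

Let $\kappa\ge1$ be the largest possible order of $K$.

**Definition 4.** Fix a nontrivial finite group $G$ and a simple graph with $m$ vertices and $J$ arbitrarily oriented edges. The *graph identifier* is $X=(X_{(1)},\dots,X_{(m)})$, uniform on $G^m$. The feature of edge $j=(v,v')$ is $A_j=X_{(v)}^{-1}X_{(v')}$.

## III. Key-Leakage-Storage Regions

**Theorem 1 (Three Enrollments).** Let $A_1,A_2,A_3$ be pairwise independent. There is an $\epsilon_0\in(0,1/2)$, depending only on their joint distribution, with the following property. If $\widetilde X_j=A_j$ and each $P_{Y_j|A_j}$ is an erasure channel with erasure probability $\epsilon\le\epsilon_0$, then $\mathcal C_{\rm gs}$ is the set of tuples with

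$$0\le R_{\mathrm s,j}\le(1-\epsilon)H(A_j),\qquad j=1,2,3\tag{10}$$
$$R_\ell\ge\frac{\epsilon}{1-\epsilon}\Big(\sum_{j=1}^3R_{\mathrm s,j}-\min\{R_{\mathrm s,1},R_{\mathrm s,2},R_{\mathrm s,3},(1-\epsilon)\log\kappa\}\Big)\tag{11}$$
$$R_{\mathrm w,j}\ge\frac{\epsilon}{1-\epsilon}R_{\mathrm s,j},\qquad j=1,2,3.\tag{12}$$

The region $\mathcal C_{\rm cs}$ is obtained by replacing (12) with $R_{\mathrm w,j}\ge R_{\mathrm s,j}/(1-\epsilon)$.

At the maximum key rates, the minimum leakage rate is therefore

$$\epsilon\big(H(A_1)+H(A_2)+H(A_3)-\log\kappa\big).$$

**Example 1.** Let $A_1,A_2$ be independent and uniform on $\{0,\dots,4\}$. If $A_3=A_1+A_2\bmod5$, then $\kappa=5$. Now let $A_3$ be the entry in row $A_1$ and column $A_2$ of the Latin square

$$\begin{pmatrix}0&1&2&3&4\\1&0&3&4&2\\2&3&4&0&1\\3&4&1&2&0\\4&2&0&1&3\end{pmatrix}.$$

Uniformity forces $\kappa\in\{1,5\}$. The upper left $2\times2$ block and (9) give $2(\sigma_1(0)-\sigma_1(1))=0$, which is impossible for a bijection onto $\mathbb Z_5$. Hence $\kappa=1$. For small $\epsilon$ and maximum key rates, the two minimum leakage rates are $2\epsilon\log5$ and $3\epsilon\log5$.

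**Example 2.** Let $A_1,A_2$ be independent and uniform on a non-abelian group $G$, and let $A_3=A_1A_2$. After constants are subtracted, (9) makes $\sigma_1$ a homomorphism, so $\kappa=|G/[G,G]|$. For relative rankings, where $G$ is a symmetric group, this gives $\kappa=2$. Section V-D shows that one may take $\epsilon_0=(1-d^{-1/4})/(4\ln|G|)$, where $d$ is the smallest dimension above one of an irreducible representation. This threshold exceeds $0.022$ for $\mathrm{Sym}(3)$ and $0.014$ for $\mathrm{Alt}(5)$.

**Remark 1.** Some restriction on the noise is necessary. For the second source in Example 1 and $\epsilon>2/3$, the right side of (11) can exceed $H(A_1,A_2)$, which no leakage rate can exceed.

We next allow noisy encoders and more enrollments.

**Theorem 2 (Optimality of the Sum).** Suppose one of the following holds.

1. $J=3$, the features are pairwise independent, $\kappa=1$, and $\epsilon_0$ is as in Theorem 1.
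2. $X$ is a graph identifier over a perfect group $G$, and $\epsilon_0=1/(16J^3\ln|G|)$.

Let the channels $P_{\widetilde X_j|A_j}$ be arbitrary, and let each $P_{Y_j|A_j}$ be $\epsilon_0$-reliable. Then $\mathcal C_{\rm gs}$ is the union over all $P_{U_j|\widetilde X_j}$ of the tuples with

$$0\le R_{\mathrm s,j}\le I(U_j;Y_j),\qquad j\in[1:J]\tag{13}$$
$$R_\ell\ge\sum_{j=1}^J\big(I(U_j;X)-I(U_j;Y_j)\big)\tag{14}$$
$$R_{\mathrm w,j}\ge I(U_j;\widetilde X_j)-I(U_j;Y_j),\qquad j\in[1:J].\tag{15}$$

The region $\mathcal C_{\rm cs}$ is obtained by replacing (15) with $R_{\mathrm w,j}\ge I(U_j;\widetilde X_j)$.

**Corollary 1.** Consider the complete graph on $m\ge3$ vertices, so that $J=m(m-1)/2$. Let the encoders be noiseless and let the decoders see erasures with probability $\epsilon\le1/(16J^3\ln|G|)$. When every key has the maximum rate $(1-\epsilon)\log|G|$, the minimum leakage rate is $J\epsilon\log|G|$ if $G$ is perfect and $(m-1)\epsilon\log|G|$ if $G$ is abelian.

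The ratio of these rates is $m/2$. Yet the joint entropy of any set of features is $\log|G|$ times the number of edges in a maximal forest of that set. Thus, for $G=\mathrm{Alt}(5)$ and $G=\mathbb Z_{60}$, every subset of $\{X,\widetilde X_{[1:J]},Y_{[1:J]}\}$ has the same entropy. No formula in these entropies can describe the regions.

To see what the outer bounds require, note that the helper data are independent given $X^n$, so

$$I(X^n;W_{[1:J]})=\sum_jI(W_j;A_j^n)-\mathrm{TC}(W_{[1:J]}).\tag{16}$$

A code can reduce the sum of the leakages only by making the helper data dependent. The next lemma bounds this dependence.

**Lemma 1.** Let each $W_j$ be generated from $A_j^n$ by an arbitrary channel, independently for different $j$. Let $Z_j^n$ be $A_j^n$ with each symbol erased independently with probability $\epsilon\le\epsilon_0$. For three pairwise independent features and every $n$,

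$$\mathrm{TC}(W_{[1:3]})\le\sum_jI(W_j;Z_j^n)+n\epsilon\log\kappa.\tag{17}$$

In both cases of Theorem 2, for every $n$ and $j$,

$$\mathrm{TC}(W_{[1:J]})\le\sum_lI(W_l;Z_l^n),\tag{18}$$
$$I(A_j^n;W_{[1:J]\setminus\{j\}})\le2J\sum_{l\ne j}I(W_l;Z_l^n).\tag{19}$$

Both (18) and (19) remain true if each $Z_l^n$ is replaced by the output of a memoryless $\epsilon$-reliable channel with input $A_l^n$.

## IV. Bounds for a Multi-Entity Model

The multi-entity GS model [1, Definition 1] additionally requires $I(S_{[1:J]};W_{[1:J]})\le\delta$ and $I(S_{\mathcal K};S_{\mathcal K^c})\le\delta$ for all $\mathcal K\subseteq[1:J]$.

Take the graph identifier on the complete graph with $m\ge3$ vertices, and append independent uniform bits $B_1,\dots,B_J$ to $X$. Encoder $j$ observes $\widetilde X_j=(A_j,B_j)$. Its decoder observes $\widetilde X_j$ with probability $1-\eta$, and an independent uniform element of $G\times\{0,1\}$ otherwise. Define the *loss* of a rate tuple as $H(\widetilde X_{[1:J]})-\sum_jR_{\mathrm s,j}$. Let $\Delta$ be the smallest achievable loss, with no limits on leakage or storage.

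**Theorem 3 (Key-Rate Loss).** If $G$ is perfect and $\eta$ is sufficiently small in terms of $m$ and $|G|$, then

$$JH_b(\eta/2)\le\Delta\le(m-1)H(\widetilde X_1|Y_1)+(J-m+1)H_b(\eta/2),\tag{20}$$

and the inner bound of [1, Theorem 1] attains the right side. If $G$ is a direct product of groups of prime order, then

$$\Delta\le(m-1)H(A_1|Y_1)+JH(B_1|A_1,Y_1),\tag{21}$$

whereas every tuple in that inner bound has loss at least $JH_b(\eta/2)$.

As $\eta\to0$, the quantities $H_b(\eta/2)$, $H(A_1|Y_1)$, and $H(B_1|A_1,Y_1)$, divided by $\eta\log(1/\eta)$, tend to $1/2$, $1-1/|G|$, and $1/(2|G|)$. In this limit, the loss of [1, Theorem 1] is within a factor $1+2/m$ of optimal over perfect groups. Over the abelian groups above, it exceeds the optimum by a factor of at least $(4/m+1/|G|)^{-1}$.

## V. Proof of Lemma 1

We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by continuity. For functions $f_j$ of $A_j^n$, write $\Lambda(f_1,\dots,f_J)=\mathbb E\prod_jf_j(A_j^n)$.

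### A. Change of Measure

For a realization $w_j$ of $W_j$, let $f_j(a^n)=P(w_j|a^n)/P(w_j)$. This function is nonnegative with mean one, and

$$\Lambda(f_1,\dots,f_J)=\frac{P(w_{[1:J]})}{\prod_jP(w_j)}.$$

Let $\omega_j$ be a weight function that may depend on $w_j$ and is positive where $f_j>0$. Throughout, a product or quotient containing the factor $f_j$ is zero where $f_j=0$.

The ratio $\Lambda(f_1/\omega_1,\dots,f_J/\omega_J)/\Lambda(f_1,\dots,f_J)$ is the conditional mean of $\prod_j\omega_j(A_j^n)^{-1}$ given $w_{[1:J]}$. Applying Jensen's inequality and averaging over the helper data gives

$$\mathrm{TC}(W_{[1:J]})\le\sum_j\mathbb E\log\omega_j(A_j^n)+\mathbb E\log\Lambda(f_1/\omega_1,\dots,f_J/\omega_J).\tag{22}$$

We will choose weights for which the last term is nonpositive.

### B. Choice of Weights

Fix one feature $A$, a function $\sigma=\sigma(A)$, and $q\ge\max\{4,1/\min_aP_A(a)\}$. Define

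$$E_{\mathcal I}f=\mathbb E[f(A^n)\mid\sigma^n,A_{\mathcal I}],\qquad\|f\|_{\lambda,p}^p=\mathbb E_{\mathcal I\sim\lambda}\|E_{\mathcal I}f\|_p^p.$$

For $f\ge0$ with mean one, define the geometric mean

$$u=\exp\big(\mathbb E_{\mathcal T\sim1-\epsilon}\ln E_{\mathcal T}f\big).$$

If $f$ arises from $W$ as in Section V-A, then $E_{\mathcal T}f=P(W|\sigma^n,A_{\mathcal T})/P(W)$. Hence

$$\mathbb E\log u(A^n)=I(W;\sigma^n,Z^n).\tag{23}$$

Since each possible symbol has conditional probability at least $1/q$ given $\sigma$, we also have

$$E_{\mathcal T}g\le q\,E_{\mathcal T\setminus\{i\}}g\quad\text{for every }g\ge0.\tag{24}$$

**Lemma 2.** Let $f\ge0$ have mean one.

1. If $\sigma$ is constant, then $E_{\mathcal I}(f/u)\le q^{\epsilon|\mathcal I|}$ for every $\mathcal I$.
2. If $p\ge2$, $0<\lambda<1$, and $\epsilon\le(1-\lambda)/(2p\ln q)$, then $\|f/u^{1-1/p}\|_{\lambda,p}\le1$.

*Proof.* We have $E_{\mathcal T}(f/E_{\mathcal T}f)\le1$. By (24),

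$$E_{\mathcal I}(f/E_{\mathcal T}f)\le q^{|\mathcal I\setminus\mathcal T|}E_{\mathcal I\cap\mathcal T}(f/E_{\mathcal T}f)\le q^{|\mathcal I\setminus\mathcal T|}.$$

The function $f/u$ is the geometric mean over $\mathcal T$ of $f/E_{\mathcal T}f$. Hölder's inequality therefore proves the first claim.

For the second claim, let $s=p-1$ and $\beta=\epsilon/(1-\lambda)$. Draw $\mathcal I\sim\lambda$, and obtain $\mathcal T\supseteq\mathcal I$ by adding each remaining index independently with probability $1-\beta$. Then $\mathcal T\sim1-\epsilon$. We first prove that

$$\mathbb E_{\mathcal I}\Big[\big(\mathbb E[h(\mathcal T)\mid\mathcal I]\big)^{-s}\Big]\le\exp\big(-s\,\mathbb E\ln h(\mathcal T)\big)\tag{25}$$

for every positive set function $h$ with $h(\mathcal T\setminus\{i\})\le qh(\mathcal T)$ for all $\mathcal T$ and $i$.

For $n=1$, normalize $h(\{1\})=1$ and let $h(\emptyset)=t\le q$. We need

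$$\lambda+(1-\lambda)(1-\beta+\beta t)^{-s}\le t^{-s\epsilon}.$$

Since $t^{-s\epsilon}\ge1-s\epsilon\ln t$, it suffices to show that

$$\phi(t)=1-s\beta\ln t-(1-\beta+\beta t)^{-s}\ge0\quad\text{on }(0,q].$$

We have $\phi(1)=0$. The derivative $\phi'(t)$ has the sign of $t^{1/p}-(1-\beta+\beta t)$, a concave function that vanishes at $t=1$ with slope $1/p-\beta>0$. Thus $\phi$ decreases on $(0,1)$, and on $(1,\infty)$ it first increases and then decreases. It remains to check $t=q$. Put $y=s\beta\ln q\le1/2$. Since $q-1\ge2\ln q$, Bernoulli's inequality gives

$$(1+\beta(q-1))^{-s}\le(1+2y)^{-1}\le1-y.$$

This proves (25) for $n=1$.

For the induction step, condition on $\mathcal I\cap[1:n-1]$ and average $h$ over $\mathcal T\cap[1:n-1]$. Call the result $h_1$ if $n\in\mathcal T$ and $h_0$ otherwise. Then $h_0\le qh_1$. By the case $n=1$ and Hölder's inequality, the left side of (25) is at most

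$$\mathbb E\big[h_0^{-s\epsilon}h_1^{-s(1-\epsilon)}\big]\le(\mathbb Eh_0^{-s})^\epsilon(\mathbb Eh_1^{-s})^{1-\epsilon}.$$

Applying the induction hypothesis to both factors proves (25).

On the support of $f$, let $v_{\mathcal I}=\mathbb E[1/E_{\mathcal T}f\mid\mathcal I]$, where the expectation is over $\mathcal T$. Because $\mathcal T\supseteq\mathcal I$, we have $E_{\mathcal I}(fv_{\mathcal I})\le1$. Hölder's inequality gives

$$\big(E_{\mathcal I}(fu^{-s/p})\big)^p\le\big(E_{\mathcal I}(fv_{\mathcal I})\big)^s\,E_{\mathcal I}\big(f(uv_{\mathcal I})^{-s}\big)\le E_{\mathcal I}\big(f(uv_{\mathcal I})^{-s}\big).$$

By (24), inequality (25) applies at each point of the support to $h(\mathcal T)=1/E_{\mathcal T}f$. It yields $\mathbb E_{\mathcal I}(uv_{\mathcal I})^{-s}\le1$. Averaging the last display over $\mathcal I$ and $A^n$ gives $\|fu^{-s/p}\|_{\lambda,p}^p\le\mathbb Ef=1$. ∎

### C. Three Pairwise Independent Features

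We first identify a largest embedding. Fix a point $(a_1^0,a_2^0,a_3^0)$ of positive probability. Let $\Xi$ be the multiplicative group of triples $\chi=(\chi_1,\chi_2,\chi_3)$ of unit-modulus functions with $\chi_j(a_j^0)=1$ and $\prod_j\chi_j(A_j)=1$ almost surely.

By pairwise independence, each of the three numbers $|\mathbb E\chi_j|$ is the product of the other two. They are therefore all zero or all one, and in the latter case $\chi$ is the identity. Hence, for each $j$, the functions $\chi_j$ with $\chi\in\Xi$ are orthonormal, and $\Xi$ is finite.

Let $K$ be the dual group of $\Xi$, and let $\sigma_j(a)\in K$ be the character $\chi\mapsto\chi_j(a)$. These maps satisfy (9). Each $\sigma_j(A_j)$ is uniform, because its nontrivial characters have mean zero. The characters of any other embedding give, after normalization, distinct elements of $\Xi$. Thus $|K|=\kappa$.

Let $\mathcal H_j$ be the orthogonal complement of the functions of $\sigma_j$ in the complex space $L^2(A_j)$. For $n=1$, pairwise independence gives $\Lambda(\chi_1,g_2,g_3)=\mathbb E[g_2\bar\chi_2]\,\mathbb E[g_3\bar\chi_3]$, and likewise in the other two positions. Therefore

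$$\Lambda(g_1,g_2,g_3)=\sum_{\chi\in\Xi}\prod_j\mathbb E[g_j\bar\chi_j]+\Lambda(g_1^\perp,g_2^\perp,g_3^\perp),\tag{26}$$

where $g_j^\perp$ is the projection of $g_j$ onto $\mathcal H_j$.

**Lemma 3.** There is a $\rho\in(0,1)$ such that, for every $r\ge0$ and all $g_j\in\mathcal H_j^{\otimes r}$,

$$|\Lambda(g_1,g_2,g_3)|\le\rho^r\|g_1\|_2\|g_2\|_2\|g_3\|_2.\tag{27}$$

*Proof.* Define $(D_ah)(b)=\mathbb E[h(A_3)\mid A_1=a,A_2=b]$. By pairwise independence, $D_a$ is a contraction, and by (26) it maps $\mathcal H_3$ into $\mathcal H_2$. Let

$$D=\mathbb E\big[g_1(A_1^r)\,D_{A_{1,1}}\otimes\cdots\otimes D_{A_{1,r}}\big],$$

acting on $\mathcal H_3^{\otimes r}$. Since $\Lambda(g_1,g_2,g_3)=\mathbb E[g_2\,Dg_3]$, it suffices to bound the operator norm of $D$.

The family $L_{ab}=D_a^*D_b$ is closed under adjoints. Hence $\mathcal H_3$ is an orthogonal sum of subspaces that are invariant and irreducible under this family. Fix one such subspace $\mathcal V$. On operators on $\mathcal V$, with the Hilbert–Schmidt inner product, define

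$$\Phi(C)=\mathbb E[L_{ab}CL_{ab}^*],$$

where $a,b$ are independent copies of $A_1$. This map is the restriction of $\Psi^*\Psi$, where $\Psi(C)=\mathbb E[D_bCD_b^*]$. It is thus a positive semidefinite contraction, and $\Phi^k$ converges to the orthogonal projection onto its fixed points.

Suppose $\Phi(C)=C\ne0$. Strict convexity of the norm gives $LCL^*=C$ for every $L=L_{ab}$. Then $\|LC\|=\|C\|$, so $L^*LC=C$, and

$$L^*C=L^*LCL^*=CL^*.$$

By Schur's lemma, $C$ is a multiple of the identity, and every $L_{ab}$ is unitary on $\mathcal V$.

In this case $\dim\mathcal V\ge2$. Indeed, suppose $\mathcal V$ is spanned by a unit vector $h$. Then $|\langle D_ah,D_bh\rangle|=1$ for all $a,b$, so $D_ah=\theta(a)g$ with $|\theta(a)|=1$ and $\|g\|_2=1$. The conditional expectation defining $D_ah$ preserves the norm, which forces $h(A_3)=\theta(A_1)g(A_2)$ almost surely. Since $|h(A_3)|=|g(A_2)|$ and these variables are independent, both equal one. A normalization of $(\theta,g,\bar h)$ then lies in $\Xi$. This makes $h$ a function of $\sigma_3$, contradicting $h\in\mathcal H_3$.

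Let $L^{(k)}$ be a product of $k$ independent copies of $L_{ab}$, restricted to $\mathcal V$. Let $\Gamma_k(\mathcal V)$ be the matrix of the quadratic form $C\mapsto\mathbb E|\langle C,L^{(k)}\rangle|^2$. In an orthonormal basis $(e_x)$, its entries are

$$\mathbb E\big[L^{(k)}_{xy}\overline{L^{(k)}_{x'y'}}\big]=\Phi^k(e_ye_{y'}^*)_{xx'}.$$

Thus $\Gamma_k(\mathcal V)$ tends either to zero or to the identity divided by $\dim\mathcal V\ge2$. Choose $k$ such that $\|\Gamma_k(\mathcal V)\|\le2/3$ for all of the finitely many subspaces $\mathcal V$.

The operator $(D^*D)^k$ preserves every product $\mathcal V_1\otimes\cdots\otimes\mathcal V_r$ of these subspaces. On such a product it equals $\mathbb E[F\bigotimes_iL_i^{(k)}]$. Here the $L_i^{(k)}$ are independent, and $F$ is a product of $2k$ independent values of $g_1$ or $\bar g_1$. For unit vectors $\xi,\xi'$ in this product, the operator $\xi\xi'^*$ has Hilbert–Schmidt norm one. The Cauchy–Schwarz inequality therefore gives

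$$|\langle\xi,(D^*D)^k\xi'\rangle|^2\le\mathbb E|F|^2\,\prod_{i=1}^r\|\Gamma_k(\mathcal V_i)\|\le\|g_1\|_2^{4k}(2/3)^r.$$

Hence (27) holds with $\rho=(2/3)^{1/(4k)}$. ∎

Take $q=\max\{4,1/\min_{j,a}P_{A_j}(a)\}$ and set

$$\lambda=\sqrt\rho,\qquad\epsilon_0=\frac{1-\lambda}{4\ln q}.$$

For $\epsilon\le\epsilon_0$ we have $q^\epsilon\le1/\lambda$, so $\rho q^\epsilon\le\lambda$.

Every function $g_j$ of $A_j^n$ has an orthogonal expansion $g_j=\sum_{\mathcal I,\chi}g_j^{\mathcal I,\chi}\otimes\chi_j$, where $\chi\in\Xi^{\mathcal I^c}$ and $g_j^{\mathcal I,\chi}\in\mathcal H_j^{\otimes\mathcal I}$. By (26) and (27),

$$|\Lambda(g_1,g_2,g_3)|\le\sum_{\mathcal I,\chi}\rho^{|\mathcal I|}\prod_j\|g_j^{\mathcal I,\chi}\|_2.\tag{28}$$

With $\sigma=\sigma_j$ in Section V-B, orthogonality gives

$$\|g_j\|_{\lambda,2}^2=\sum_{\mathcal I,\chi}\lambda^{|\mathcal I|}\|g_j^{\mathcal I,\chi}\|_2^2.\tag{29}$$

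*Proof of (17).* Construct $u_1$ with a constant $\sigma$, and construct $u_2,u_3$ with $\sigma_2,\sigma_3$. Choose $\omega_1=u_1$, $\omega_2=\sqrt{u_2}$, and $\omega_3=\sqrt{u_3}$, and let $g_j=f_j/\omega_j$.

The function $g_1^{\mathcal I,\chi}$ is an orthogonal projection of $\mathbb E[g_1\bar\chi_1\mid A_{1,\mathcal I}]$. Since $g_1\ge0$, the first part of Lemma 2 bounds its norm by $q^{\epsilon|\mathcal I|}$. Hence

$$\Lambda(g_1,g_2,g_3)\overset{(a)}\le\sum_{\mathcal I,\chi}\lambda^{|\mathcal I|}\|g_2^{\mathcal I,\chi}\|_2\|g_3^{\mathcal I,\chi}\|_2\overset{(b)}\le\|g_2\|_{\lambda,2}\|g_3\|_{\lambda,2}\overset{(c)}\le1,$$

where $(a)$ uses (28), $(b)$ uses (29) and the Cauchy–Schwarz inequality, and $(c)$ is the second part of Lemma 2. Now (22) and (23) give

$$\mathrm{TC}(W_{[1:3]})\le I(W_1;Z_1^n)+\tfrac12\sum_{j=2}^3I(W_j;\sigma_j^n,Z_j^n).$$

Since $H(\sigma_j^n|Z_j^n)=n\epsilon\log\kappa$, inequality (17) follows. ∎

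If $\kappa=1$, then (28) and (29) also give

$$|\Lambda(g_1,\dots,g_J)|\le\prod_j\|g_j\|_{\lambda,p}\quad\text{for all }g_j,\text{ with constant }\sigma,\tag{30}$$

for $J=3$ and $p=2$, because $\rho\le\lambda^{3/2}$.

### D. Graph Identifiers

We prove (30) for a perfect group with $p=2J$. We use the following standard consequences of Parseval's identity [10], [11]. For independent uniform $x,y$ in a finite group,

$$|\mathbb E\,\varphi(x)h(x^{-1}y)\psi(y)|\le\max_\pi\|\hat h(\pi)\|_{\rm op}\|\varphi\|_2\|\psi\|_2,\qquad\|\hat h(\pi)\|_{\rm op}^2\le\frac{\|h\|_2^2}{\dim\pi},\tag{31}$$

where $\pi$ ranges over the irreducible representations and $\hat h(\pi)=\mathbb E[h(x)\pi(x)]$. In Example 2, a function in $\mathcal H_j^{\otimes r}$ involves only representations of dimension at least $d^r$. Thus (31) gives $\rho=d^{-1/2}$ and the threshold stated there.

An irreducible representation $\pi$ of $G^n$ is a tensor product. Let $|\pi|$ be its number of nontrivial factors. Since $G$ is perfect, $\dim\pi\ge2^{|\pi|}$. For complex $z$, let $T_z$ multiply $\hat h(\pi)$ by $z^{|\pi|}$. For $z\in[0,1]$, we have $T_z=\mathbb E_{\mathcal I\sim z}E_{\mathcal I}$, which is a contraction on every $L^p$.

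Fix $h_1,\dots,h_J$, and put

$$P(z_1,\dots,z_J)=\Lambda(T_{z_1}h_1,\dots,T_{z_J}h_J),\qquad N=\prod_j\|h_j\|_{2J}.$$

We claim that $|P|\le N$ whenever one variable satisfies $|z_j|\le\sqrt2$ and all the others lie in $[0,1]$.

To see this, let $j=(v,v')$ and condition on all other vertices. No other edge contains both $v$ and $v'$. The other factors therefore form a product $\varphi\psi$, where $\varphi$ does not depend on $X_{(v')}^n$ and $\psi$ does not depend on $X_{(v)}^n$. By (31), every Fourier coefficient of $T_{z_j}h_j$ has operator norm at most $\|h_j\|_2$. Apply (31), followed by the Cauchy–Schwarz inequality over the other vertices, to get $|P|\le\|h_j\|_2\|\varphi\|_2\|\psi\|_2$. Hölder's inequality bounds this by $N$, since $\varphi$ and $\psi$ each have at most $J$ factors.

We now extend the bound to a point at which all $z_j$ exceed one, as in the cross theorem for separately analytic functions [17]. Substituting $z_j=(1+\zeta_j)^2/(4\zeta_j)$ turns $P$ into a Laurent polynomial $Q$. The circle $|\zeta_j|=1$ maps onto $[0,1]$, and $|\zeta_j|=3$ gives $|z_j|\le4/3<\sqrt2$.

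By the three-lines theorem, $\ln\max_{|\zeta_j|=r_j}|Q|$ is convex in $(\ln r_1,\dots,\ln r_J)$. It is at most $\ln N$ when one radius is $3$ and the others are $1$. Hence it is at most $\ln N$ when all radii equal $3^{1/J}$.

The choice $\zeta_j=3^{1/J}$ gives $z_j=1/\lambda$, where

$$1-\lambda=\tanh^2\Big(\frac{\ln3}{2J}\Big)\ge\frac1{J^2}\tanh^2\Big(\frac{\ln3}2\Big)=\frac1{4J^2}.$$

Taking $h_j=T_\lambda g_j$ proves (30), since $\|T_\lambda g_j\|_p\le\|g_j\|_{\lambda,p}$. With $q=|G|$, the hypothesis of Lemma 2 holds for $\epsilon\le1/(16J^3\ln|G|)$.

### E. Proofs of (18) and (19)

In both cases of Theorem 2, inequality (30) holds with $2\le p\le2J$. Use a constant $\sigma$, and let $\omega_j=u_j^{1-1/p}$ and $g_j=f_j/\omega_j$. Lemma 2 and (30) give $\Lambda(g_1,\dots,g_J)\le1$. Thus (22) and (23) prove (18).

For (19), let $W'=W_{[1:J]\setminus\{j\}}$. For each realization of $W'$, define

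$$\vartheta(a^n)=\mathbb E\Big[\prod_{l\ne j}g_l(A_l^n)\,\Big|\,A_j^n=a^n\Big].$$

By (30), $|\mathbb E[h\vartheta]|\le\|h\|_{\lambda,p}\le\|h\|_p$ for all $h$. Hence $\|\vartheta\|_{p/(p-1)}\le1$.

With $f_l$ in place of $g_l$, the same conditional expectation equals $P(W'|a^n)/\prod_{l\ne j}P(W_l)$. Its expected logarithm is $I(A_j^n;W')+\mathrm{TC}(W')$. We obtain

$$I(A_j^n;W')\overset{(a)}\le\sum_{l\ne j}I(W_l;Z_l^n)+\mathbb E\log\vartheta(A_j^n)\overset{(b)}\le\sum_{l\ne j}I(W_l;Z_l^n)+\frac{p-1}pI(A_j^n;W').$$

Step $(a)$ is the argument for (22), conditioned also on $A_j^n$. Step $(b)$ applies $\mathbb E_\mu\log F\le D(\mu\|\nu)+\log\mathbb E_\nu F$ to $F=\vartheta^{p/(p-1)}$, $\mu=P_{A_j^n|W'}$, and $\nu=P_{A_j^n}$. Rearranging proves (19).

Finally, suppose $W$ is generated from an i.i.d. sequence, and $Y^n,Z^n$ are outputs of memoryless channels with that sequence as input. Replacing one coordinate at a time gives

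$$I(W;Y^n)-I(W;Z^n)=\sum_{i=1}^n\big(I(U_i;Y_i)-I(U_i;Z_i)\big),\tag{32}$$

where $U_i=(W,Y^{i-1},Z_{i+1}^n)$ is independent of $(Y_i,Z_i)$ given the $i$-th input. If $Y$ is $\epsilon$-reliable and $Z$ is the erased input, every summand is nonnegative. This proves the last assertion of Lemma 1. ∎

## VI. Proofs of Theorems 1 and 2

We use three standard results for i.i.d. sources with blocklength $N\to\infty$.

- *Slepian–Wolf coding* [18]. A random bin index of $V^N$ at any rate above $H(V|Y)$ permits reliable recovery from $Y^N$. If $V$ takes values in a prime field, the binning may be linear [19].
- *Privacy amplification* [18, Corollary 17.5]. If $F$ has at most $2^{Nr}$ values and $R<H(V|W)-r$, then there is a function $S$ of $V^N$ of rate $R$ with $\log|\mathcal S|-H(S|W^N,F)\to0$.
- *Joint binning* [20, Theorem 1]. Bin the sequences $V_l^N$ independently at rates with $\sum_{l\in\mathcal K}R_l<H(V_{\mathcal K}|Z)$ for all nonempty $\mathcal K$. In expected total variation, the bin indices become jointly uniform and independent of $Z^N$.

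### A. Achievability Proofs for the GS Model

It suffices to construct, for every $\delta>0$, codes that satisfy (6), (7), and

$$H(S_j|W_j,Y_j^n)\le n\delta,\qquad H(S_j|W_{[1:J]})\ge n(R_{\mathrm s,j}-\delta).\tag{33}$$

Indeed, following [21], repeat such a code $N$ times and append a Slepian–Wolf index of $S_j^N$ with $2Nn\delta$ bits to each helper message. Then apply privacy amplification to each $S_j^N$, with $F$ consisting of all appended indices. The resulting keys satisfy (3)–(5), and every rate changes by at most a constant multiple of $J\delta$. Conditions (6), (7), and (33) are preserved under time sharing.

*Theorem 1.* Fix an embedding into a group $K$, and fix $\delta$ with $\epsilon+\delta<1/2$. Draw an integer matrix $\mathsf H$ with $\lceil n(\epsilon+\delta)\rceil$ rows and $n$ columns, with independent entries uniform modulo $|K|$. With probability tending to one, its columns at the erased positions are linearly independent modulo every prime dividing $|K|$. These columns then define an injective map on $K$-valued vectors, because a nonzero kernel would contain an element of prime order.

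Encoder $j$ sets $S_j=A_j^n$ and publishes $W_j=(\mathsf H\sigma_j^n,V_j)$. Here $V_j$ is an independent random bin index of $A_j^n$ of rate $(\epsilon+\delta)H(A_j|\sigma_j)$, omitted if this rate is zero. The decoder first recovers $\sigma_j^n$. It then recovers $A_j^n$, since $H(A_j|\sigma_j,Y_j)=\epsilon H(A_j|\sigma_j)$.

By (9) and pairwise independence, $H(A_l|A_1,\sigma_2)=H(A_l|\sigma_l)$ for $l=2,3$. Since $\epsilon+\delta<1/2$, joint binning applies to $(V_2,V_3)$ with $Z=(A_1,\sigma_2)$. Continuity of entropy gives $I(V_2,V_3;A_1^n,\sigma_2^n)=o(n)$. Also, $\mathsf H\sigma_3^n$ is determined by $W_1$ and $\mathsf H\sigma_2^n$. Therefore

$$I(A_1^n;W_2,W_3|W_1)\le I(A_1^n;\sigma_2^n,V_2,V_3)=o(n).$$

The same holds for the other two enrollments, and one realization of the code has all these properties. As $\delta\to0$, we obtain key rates $(1-\epsilon)H(A_j)$ and storage rates $\epsilon H(A_j)$. Only two of the three syndromes contribute to $H(W_{[1:3]})$, so the leakage rate is at most $\epsilon(\sum_jH(A_j)-\log|K|)$.

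For general key rates, put $x_j=R_{\mathrm s,j}/(1-\epsilon)$ and $t=\min\{x_1,x_2,x_3,\log\kappa\}$. Choose $\alpha,\beta_j\in[0,1]$ with

$$\alpha\log\kappa=t,\qquad\beta_jH(A_j)+(1-\beta_j)t=x_j.$$

Use the largest embedding on a fraction $\alpha$ of the symbols and the trivial embedding on the rest. Within each part, enrollment $j$ encodes $A_j$ on a fraction $\beta_j$ of the symbols and only $\sigma_j$ on the others. Every resulting triple is pairwise independent, so the code above applies. The total leakage rate is at most $\epsilon(\sum_jx_j-t)$, which achieves (10)–(12).

*Theorem 2.* Fix an enrollment and omit its index. Let $\psi(w,\ell)$ be the maximum of $I(U;Y)$ over $P_{U|\widetilde X}$ subject to

$$I(U;\widetilde X)-I(U;Y)\le w,\qquad I(U;A)-I(U;Y)\le\ell.$$

By [4, Theorem 1], a single enrollment achieves key rate $\psi(w,\ell)$ at storage rate $w$ and leakage rate $\ell$, with vanishing error probability and $I(S;W)=o(n)$. The alphabet of $U$ may be bounded [4], so $\psi$ is upper semicontinuous.

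For $M=(S,W)$, take $U=(M,A^{Q-1},Q)$ with an independent uniform index $Q$. As in [1, Section VI], the chain rule and data processing give the Markov chain $U-\widetilde X-A-Y$ and

$$I(M;A^n)=nI(U;A),\quad I(M;Y^n)\le nI(U;Y),\quad I(M;\widetilde X^n)\ge nI(U;\widetilde X).\tag{34}$$

For a code with error probability at most $\delta$, Fano's inequality and (34) give

$$\log|\mathcal W|\ge I(W;\widetilde X^n|Y^n)\ge n\big(I(U;\widetilde X)-I(U;Y)-\delta'\big),\tag{35}$$
$$I(W;A^n)\ge I(W;A^n|Y^n)\ge n\big(I(U;A)-I(U;Y)-\delta'\big).\tag{36}$$

A code within $\delta$ of the rates $(\psi(w,\ell),\ell,w)$ therefore satisfies

$$I(W;Y^n)=I(M;Y^n)-I(S;Y^n|W)\le n\big(\psi(w+\delta',\ell+\delta')-\psi(w,\ell)+\delta'\big).$$

By upper semicontinuity, $I(W;Y^n)/n$ vanishes with $\delta$.

Given the auxiliary variables in Theorem 2, choose such a code for each $j$, with $w$ and $\ell$ equal to the $j$-th terms of (15) and (14). Repetition gives a common blocklength. Then

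$$H(S_j|W_{[1:J]})\ge H(S_j|W_j)-I(A_j^n;W_{[1:J]\setminus\{j\}})\overset{(a)}\ge n\big(I(U_j;Y_j)-\delta'\big),$$

where $(a)$ uses (19). By (16), the joint leakage is at most the sum of the individual leakages. Thus (6), (7), and (33) hold.

### B. Achievability Proofs for the CS Model

Append to each helper message the modular sum of the generated key and the chosen key. These sums are jointly uniform and independent of the source and the GS helper data, so the privacy leakage is unchanged. The secrecy leakage of a chosen key is at most the quantity $\log|\mathcal S|-H(S|W^N,F)$ for its generated key, which vanishes. Each storage rate increases by $R_{\mathrm s,j}$, which gives the stated CS bounds.

### C. Outer Bound Proofs

Consider a code satisfying (3)–(7). Let $M_j=(S_j,W_j)$ and define $U_j$ as in (34). Uniformity, secrecy, and Fano's inequality give

$$n(R_{\mathrm s,j}-\delta')\le I(S_j;Y_j^n|W_j)\le I(M_j;Y_j^n)\le nI(U_j;Y_j).$$

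The GS storage bound is (35). In the CS model, $S_j$ is independent of $\widetilde X_j^n$, so

$$\log|\mathcal W_j|\ge I(W_j;\widetilde X_j^n|S_j)=I(M_j;\widetilde X_j^n)\ge nI(U_j;\widetilde X_j).$$

Let $\gamma=\epsilon\log\kappa$ for Theorem 1 and $\gamma=0$ for Theorem 2. In both models,

$$I(X^n;W_{[1:J]})\overset{(a)}\ge\sum_jI(W_j;A_j^n|Y_j^n)-n\gamma\overset{(b)}\ge n\sum_j\big(I(U_j;A_j)-I(U_j;Y_j)\big)-n(\gamma+\delta'),\tag{37}$$

where $(a)$ uses (16) and Lemma 1, and $(b)$ uses (36). These bounds depend only on the channels $P_{U_j|\widetilde X_j}$, and under such channels $I(U_j;A_j)=I(U_j;X)$. Letting $\delta\to0$ proves Theorem 2.

In Theorem 1, we have $I(U_j;Y_j)=(1-\epsilon)I(U_j;A_j)$. This gives (10), both storage bounds, and

$$R_\ell\ge\frac\epsilon{1-\epsilon}\sum_jR_{\mathrm s,j}-\epsilon\log\kappa.$$

Any two helper messages are independent. Applying (16) and (36) to those two alone gives $R_\ell\ge\frac\epsilon{1-\epsilon}(R_{\mathrm s,j}+R_{\mathrm s,l})$ for $j\ne l$. Together these four inequalities are (11). ∎

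### D. Proof of Corollary 1

The perfect case follows from Theorem 2. For the abelian case, the features on a spanning tree are independent, so (16) and (36), applied to the tree, give the lower bound.

For achievability, every encoder publishes $\mathsf HA_j^n$, with $\mathsf H$ as in Section VI-A. All helper data are determined by the $m-1$ syndromes on any spanning tree, which bounds the leakage. Choosing a tree that contains $j$ shows that $H(A_j^n|W_{[1:J]})=H(A_j^n|W_j)$. Hence (33) holds with $S_j=A_j^n$. ∎

## VII. Proof of Theorem 3

### A. Achievability Proofs

The key-rate constraint of [1, Theorem 1] is

$$R_{\mathrm s,j}\le I(U_j;Y_j)-I(U_j;U_{[1:J]\setminus\{j\}}).\tag{38}$$

Choose $U_j=\widetilde X_j$ on a spanning tree and $U_j=B_j$ on the other edges. These variables are mutually independent, so that theorem achieves key rates $I(U_j;Y_j)$ with storage rates $H(U_j|Y_j)$. Since $H(B_j|Y_j)=H_b(\eta/2)$, the loss is the right side of (20).

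Now let $G$ be a product of groups of prime order. Apply linear Slepian–Wolf coding successively to its factors. This gives a homomorphism $\mathsf H$ on $G^n$, of rate arbitrarily close to $H(A_1|Y_1)$, such that $(\mathsf HA_j^n,Y_j^n)$ reliably determines $A_j^n$. Every entity publishes $\mathsf HA_j^n$ and a bin index $V_j$ of $B_j^n$ of rate slightly above $H(B_1|A_1,Y_1)$.

An entity on the spanning tree extracts its key from $\widetilde X_j^n$ by privacy amplification against its own helper data. Every other entity extracts its key from $B_j^n$ against $V_j$. These inputs are mutually independent, and the syndromes outside the tree are functions of those on the tree. The keys are therefore independent and jointly secret. Adding their rates proves (21).

### B. Outer Bound Proofs

We first check that the channel from $A_j$ to the $G$-component of $Y_j$ is $\epsilon_0$-reliable for small $\eta$. A distribution with density $1+y$ relative to the uniform distribution has divergence $\mathbb E\phi(y)$ in nats, where $\phi(y)=(1+y)\ln(1+y)-y$. The channel replaces $y$ by $(1-\eta)y$. The function $\phi(y)/y^2$ extends to a positive continuous function on $[-1,|G|-1]$. Hence $\phi((1-\eta)y)/\phi(y)\to1$ uniformly as $\eta\to0$, which proves (8).

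Treat $B_j^n$ as private randomness of encoder $j$. For perfect $G$, Lemma 1 then gives $H(W_{[1:J]})\ge\sum_jH(W_j|Y_j^n)$. With $M_j=(S_j,W_j)$, we obtain

$$\begin{aligned}n\Big(\sum_jR_{\mathrm s,j}-\delta'\Big)&\overset{(a)}\le H(M_{[1:J]})-H(W_{[1:J]})\\&\overset{(b)}\le H(M_{[1:J]})-\sum_jH(M_j|Y_j^n)+n\delta'\\&\overset{(c)}\le n(m-1)\log|G|+\sum_j\big(I(M_j;Y_j^n)-I(M_j;A_j^n)\big)+n\delta'.\end{aligned}\tag{39}$$

Step $(a)$ uses uniformity, key independence, and joint secrecy. Step $(b)$ uses Lemma 1 and Fano's inequality. Step $(c)$ uses $H(M_{[1:J]})\le H(A_{[1:J]}^n)+\sum_jH(M_j|A_j^n)$.

We claim that $H(Y)\ge H(A)+H_b(\eta/2)$ for every distribution of the input $(A,B)$. By concavity, it suffices to treat the case in which $B$ is a function of $A$. By the symmetry of the channel, we may then take $B=0$. The binary component of $Y$ has entropy $H_b(\eta/2)$. Given that component, the other is distributed as a mixture of $P_A$ and the uniform distribution, so its entropy is at least $H(A)$. This proves the claim.

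It follows that $I(U;Y_j)-I(U;A_j)\le1-H_b(\eta/2)$ whenever $U-\widetilde X_j-Y_j$ is a Markov chain. By (32) with $Z=A_j$, each summand in (39) is at most $n(1-H_b(\eta/2))$. Since $H(\widetilde X_{[1:J]})=(m-1)\log|G|+J$, the left side of (20) follows.

Finally, for any group, summing (38) gives

$$\sum_jR_{\mathrm s,j}\le H(U_{[1:J]})-\sum_jH(U_j|Y_j).$$

Step $(c)$ of (39), with $n=1$ and $M_j=U_j$, and the claim above show that the loss is at least $JH_b(\eta/2)$. ∎

## VIII. Conclusion

For three pairwise independent features with noiseless encoders and few decoder erasures, the best improvement on the summed privacy leakage comes from one common linear code on the largest abelian embedding. For graph identifiers over perfect groups with sufficiently reliable decoders, no improvement is possible for any number of enrollments. Abelian identifiers with the same entropies permit an improvement by an unbounded factor. The noise thresholds were not optimized. We have not determined the regions above these thresholds, or for triples of features that are not pairwise independent.
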